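# ON THE NECESSITY OF INVERSE STRONG MONOTONICITY IN A PROXIMAL ALGORITHM FOR SPLIT MONOTONE VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

*Zhao, Yao and Yao proved strong convergence of a proximal algorithm for split monotone variational inclusions whose single-valued operators are inverse strongly monotone. We ask whether this hypothesis is necessary. Fix monotone Lipschitz operators $A_1,A_2$ and the linear operator $G$, and call step sizes admissible if the convergence theorem holds for all consistent choices of the remaining data. Suppose that $G$ is bounded below. Then all small step sizes are admissible if and only if $A_1$ is inverse strongly monotone and $A_2$ is so on the range of $G$. Moreover, some nonempty open set of step sizes is admissible if and only if the pair satisfies a weaker, joint inequality. If $G$ is not bounded below and its domain has dimension at least two, both equivalences fail for suitable operators. We also find the exact step-size region for the inverse strongly monotone class.*

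**Keywords:** split monotone variational inclusion, inverse strongly monotone operator, converse theorem, viscosity method, step size.

**MSC2020:** 47H05, 47J25, 49J40.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $G:H_1\to H_2$ is bounded and linear. For $i=1,2$, the operator $A_i:H_i\to H_i$ is monotone and Lipschitz continuous, and $B_i:H_i\to2^{H_i}$ is maximal monotone. The split monotone variational inclusion problem of Moudafi [14] asks for $x\in H_1$ with

$$0\in(A_1+B_1)x\quad\text{and}\quad 0\in(A_2+B_2)Gx. \tag{1}$$

We write $\Gamma$ for its solution set. Two special cases are well known.

(i) For $A_1=0$ and $A_2=0$, (1) is the split common null point problem [4], which contains the split feasibility problem [5].

(ii) When $B_1$ and $B_2$ are normal cones, (1) is the split variational inequality problem [6].

Put $T_i=(I+\mu_iB_i)^{-1}(I-\mu_iA_i)$. Taking $\mu_1=\mu_2$, Moudafi [14] proved weak convergence of

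$$x^{k+1}=T_1\big(x^k-\tau G^*(I-T_2)Gx^k\big),\quad k\ge0. \tag{2}$$

Zhao, Yao and Yao [17] inserted a viscosity step of Marino–Xu type [13] between the two halves of (2) and obtained strong convergence. Both results assume that $A_i$ is $\alpha_i$-inverse strongly monotone and that

$$\mu_1<2\alpha_1,\qquad\mu_2<2\alpha_2,\qquad\tau\|G\|^2<1. \tag{3}$$

The usual justification for this assumption is that forward steps diverge for a rotation. That example says nothing about any other given operator. We therefore ask:

*If the algorithm of [17] works for given $A_1$, $A_2$ and $G$, whatever $B_1$ and $B_2$ are, must $A_1$ and $A_2$ be inverse strongly monotone?*

Earlier work avoids the assumption by changing the method, as in [12, 16] for one inclusion and in [10] for (1). For one inclusion, it can also be replaced by strong monotonicity of the sum [7]. The characterization in [1] goes in the opposite direction to ours: it fixes the operator classes and describes the methods. We know of no converse to the theorems of [6, 14, 17].

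Call $A_1,A_2$ *jointly inverse strongly monotone* if, for some $\alpha>0$ and all $x,y\in H_1$,

$$\langle A_1x-A_1y,x-y\rangle+\langle A_2Gx-A_2Gy,Gx-Gy\rangle\ge\alpha\big(\|A_1x-A_1y\|^2+\|A_2Gx-A_2Gy\|^2\big). \tag{4}$$

This can hold when neither operator is inverse strongly monotone. Let $\mathcal P$ be the set of triples $(\mu_1,\mu_2,\tau)$ for which the conclusion of [17] always holds (Definition 3.1). We prove the following.

- If (4) holds, then $\mathcal P$ has interior points. If (4) fails and $G$ is bounded below, then all points $(1/\mu_1,1/\mu_2)$ coming from $\mathcal P$ lie on one straight line (Theorem 3.1).
- If $\mathcal P$ contains all small triples, then $A_2$ is inverse strongly monotone on the range of $G$. If, in addition, $G$ is bounded below, then $A_1$ is inverse strongly monotone (Theorem 3.2).
- When $\dim H_1\ge2$, the last conclusion can fail for every $G$ that is not bounded below. The exceptional line also occurs: for some operators the algorithm works with small $\mu_1=\mu_2$, while no triple with $\mu_1\ne\mu_2$ belongs to $\mathcal P$ (Theorem 3.3).
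- For the inverse strongly monotone class, the last two conditions in (3) can be replaced by $\tau\|G\|^2+\mu_2/(2\alpha_2)\le2$ with one point removed, and this is exact. The removed point is the corner of the rectangle in (3) (Theorem 3.4).

The same statements hold for weak convergence of (2). We do not characterize the pairs with $\mathcal P\neq\emptyset$ when $G$ is not bounded below and $A_1$ is not inverse strongly monotone.

## 2. Preliminaries

Let $H$ be a real Hilbert space. For $A:H\to H$ write

$$\psi_A(x,y)=\langle Ax-Ay,x-y\rangle.$$

The operator $A$ is *$\alpha$-inverse strongly monotone* on a set $S$, where $\alpha>0$, if $\psi_A(x,y)\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in S$. We omit $S$ when $S=H$. The operator $G$ is *bounded below* if $\|Gx\|\ge\ell_0\|x\|$ for some $\ell_0>0$ and all $x$. In finite dimensions this means that $G$ is injective. We write $R(G)$ for its range.

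The normal cone and the metric projection of a closed convex set $C$ are denoted by $N_C$ and $proj_C$. The closed ball with diameter $[c,d]$ is

$$\mathbb B(c,d)=\{r:\langle r-c,d-r\rangle\ge0\}.$$

**Lemma 2.1.** *Let $A$ be monotone and Lipschitz, let $B$ be maximal monotone, and put $T=(I+\mu B)^{-1}(I-\mu A)$ with $\mu>0$. Then $T$ is Lipschitz, $Fix(T)=(A+B)^{-1}(0)$ is closed and convex, and $I-T$ is demiclosed at $0$. For $p\in Fix(T)$ and $x\in H$,*

$$x-Tx\in\mathbb B\big(\mu(Ax-Ap),\,x-p\big), \tag{5}$$

$$\|Tx-p\|^2\le\|x-p\|^2-\|x-Tx\|^2-2\mu\psi_A(x,p)+2\mu\langle Ax-Ap,x-Tx\rangle. \tag{6}$$

*Proof.* These facts are standard. Resolvents are nonexpansive. The sum $A+B$ is maximal monotone, so its zero set is closed and convex and its graph is sequentially weak–strong closed [3]. Demiclosedness follows from $\mu^{-1}(x-Tx)-(Ax-ATx)\in(A+B)Tx$. Monotonicity of $B$ gives $\langle x-Tx-\mu(Ax-Ap),Tx-p\rangle\ge0$, which is equivalent to each of (5) and (6). □

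The next lemma says that a monotone Lipschitz operator is nearly affine along a segment on which $\psi_A$ is small.

**Lemma 2.2.** *Let $A$ be monotone and $L$-Lipschitz, $L>0$. For $p,q\in H$ put $m=(p+q)/2$ and $\psi=\psi_A(q,p)$. Then, for every $w\in H$,*

(i) $\|Am-\frac12(Ap+Aq)\|^2\le L\psi$;

(ii) $\psi_A(m+w,p)\le2\psi+3L\|w\|^2$;

(iii) $\langle A(m+w)-Ap,m-p\rangle\le\psi+2L\|w\|^2-\frac12\langle Aq-Ap,w\rangle$.

*Proof.* Put $y=m+w$ and $\xi=Am-\frac12(Ap+Aq)$. Then

$$0\le\psi_A(y,p)+\psi_A(y,q)=\tfrac12\psi+2\langle Ay-Am+\xi,w\rangle\le\tfrac12\psi+2L\|w\|^2+2\langle\xi,w\rangle. \tag{7}$$

The choice $w=-\xi/(2L)$ gives (i). Hence $2\langle\xi,w\rangle\le\psi+L\|w\|^2$ for all $w$, and (ii) follows from (7). Since $\psi_A(y,q)\ge0$, we have

$$\langle Ay-Ap,m-p\rangle=\tfrac12\psi+\langle Ay-Aq,m-p\rangle\le\tfrac12\psi+\langle Ay-Aq,w\rangle.$$

Substituting $Ay-Aq=(Ay-Am)+\xi-\frac12(Aq-Ap)$ gives (iii). □

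**Lemma 2.3.** *Let $\Lambda\ge1$, $\varepsilon\ge0$ and $c,d,g\in H$. Assume that $d\ne0$, $\eta:=\langle c,d\rangle\ge0$, $\max\{\|c\|,\|g\|\}\le\Lambda\|d\|$, and*

$$\langle r,d+g\rangle+\Lambda\|r\|^2+\varepsilon\ge0\quad\text{for all }r\in\mathbb B(c,d). \tag{8}$$

*Put $\omega=\langle g,d\rangle/\|d\|^2$. Then*

$$\|g-\omega d-(1+\omega)c\|^2\le M_\Lambda(\varepsilon+\eta),$$

*where $M_\Lambda$ depends only on $\Lambda$.*

*Proof.* Put $n=d+c$, so that $\langle n,d\rangle\ge\|d\|^2$ and $\|d\|\le\|n\|\le2\Lambda\|d\|$. The vector to be estimated is $e=d+g-(1+\omega)n$. Since $\|g-\omega d\|\le\|g\|$ and $|1+\omega|\le2\Lambda$, we have $\|e\|\le3\Lambda^2\|d\|$. This settles the case $8\eta>\|n\|^2$.

Assume $8\eta\le\|n\|^2$, and write $e=v+\zeta n$ with $v\perp n$. Then $d+g=v+\theta n$ with $|\theta|\le2\Lambda$. Put

$$\lambda=\frac1{12\Lambda^2},\qquad\Delta=\lambda^2\|v\|^2+\eta.$$

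As $\Delta\le\|n\|^2/4$, there is $s\in[0,\frac12]$ with $s(1-s)\|n\|^2=\Delta$. The vector $r=sn-\lambda v$ satisfies

$$\langle r-c,d-r\rangle=\langle r,n\rangle-\|r\|^2-\eta=0,\qquad\|r\|^2\le\langle r,n\rangle=s\|n\|^2\le2\Delta.$$

Thus (8) gives $\lambda\|v\|^2\le6\Lambda\Delta+\varepsilon$. Since $6\Lambda\lambda\le\frac12$, we obtain

$$\lambda\|v\|^2\le12\Lambda\eta+2\varepsilon.$$

Finally, $\langle e,d\rangle=-(1+\omega)\eta$ yields $|\zeta|\|d\|\le\|v\|+2\Lambda\eta/\|d\|$, and $\eta^2/\|d\|^2\le\Lambda\eta$. Inserting these bounds in $\|e\|^2=\|v\|^2+\zeta^2\|n\|^2$ proves the lemma. □

## 3. Main results

Let $L_i>0$ be a Lipschitz constant of the monotone operator $A_i$. For $x,y\in H_1$ put

$$a_1(x,y)=A_1x-A_1y,\qquad a_2(x,y)=A_2Gx-A_2Gy,$$

$$\psi_1(x,y)=\psi_{A_1}(x,y),\qquad\psi_2(x,y)=\psi_{A_2}(Gx,Gy).$$

By *viscosity data* we mean:

- a $\rho_1$-contraction $f:H_1\to H_1$ and a constant $\gamma>0$;
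- a bounded linear $F:H_1\to H_1$ with $\langle Fx,x\rangle\ge\rho_2\|x\|^2$ for all $x$, where $\rho:=\rho_2-\gamma\rho_1>0$;
- a sequence $\{t_k\}\subset[0,1]$ with $t_k\to0$ and $\sum t_k=\infty$.

**Algorithm 3.1** ([17])**.** *Given $\mu_1,\mu_2,\tau>0$ and $x^0\in H_1$, set, for $k\ge0$,*

$$\begin{aligned}r^k&=(I-T_2)Gx^k,& y^k&=x^k-\tau G^*r^k,\\ z^k&=\gamma t_kf(x^k)+(I-t_kF)y^k,\qquad& x^{k+1}&=T_1z^k.\end{aligned} \tag{9}$$

The operator $F-\gamma f$ is Lipschitz and $\rho$-strongly monotone. Hence, if $\Gamma\ne\emptyset$, there is a unique $x^*\in\Gamma$ with

$$\langle Fx^*-\gamma f(x^*),v-x^*\rangle\ge0\quad\text{for all }v\in\Gamma. \tag{10}$$

Equivalently, $x^*=proj_\Gamma(\gamma f+I-F)x^*$.

**Definition 3.1.** Fix $A_1,A_2,G$. A triple $(\mu_1,\mu_2,\tau)\in(0,\infty)^3$ is *admissible* if $x^k\to x^*$ strongly for all maximal monotone $B_1,B_2$ with $\Gamma\ne\emptyset$, all viscosity data and all $x^0$. The set of admissible triples is denoted by $\mathcal P$.

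All our necessary conditions on the operators come from one construction, in which the algorithm stalls at a point outside $\Gamma$.

**Lemma 3.1.** *Let $(\mu_1,\mu_2,\tau)\in\mathcal P$, $x,p\in H_1$ and $r\in\mathbb B\big(\mu_2a_2(x,p),G(x-p)\big)$. Then*

$$\mu_1\langle A_1(x-\tau G^*r)-A_1p,\,x-p\rangle+\tau\langle r,G(x-p)\rangle\ge0. \tag{11}$$

*Proof.* Suppose that (11) fails. Then $r\ne0$, because $A_1$ is monotone. Take the segments $C=[p,x]$ and $Q=[Gp,Gx-r]$, and put

$$B_1=N_C-A_1p,\qquad B_2=N_Q-A_2Gp.$$

Then $p\in\Gamma$. The hypothesis on $r$ says that

$$T_2Gx=proj_Q\big(Gx-\mu_2a_2(x,p)\big)=Gx-r.$$

In particular, $x\notin\Gamma$.

Next, $T_1z=proj_C(z-\mu_1a_1(z,p))$ equals $x$ whenever $\langle z-\mu_1a_1(z,p)-x,x-p\rangle>0$. Since (11) fails, this inequality holds at $y=x-\tau G^*r$, and hence near $y$. Choose any viscosity data with $\sup_kt_k$ sufficiently small, and let $x^0=x$. By induction, $z^k=y-t_k(Fy-\gamma f(x))$ and $x^{k+1}=x$ for all $k$. This contradicts admissibility. □

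For the sufficient conditions, fix $p\in\Gamma$ and put

$$s_k=\|x^k-p\|^2,\qquad h^k=Fy^k-\gamma f(x^k),\qquad E_k=\frac{\|r^k\|^4}{s_k}+\|z^k-x^{k+1}\|^2,$$

with $0/0=0$. The letter $M$ denotes constants that may change from line to line. Since $I-T_2$ is Lipschitz and vanishes at $Gp$, we have $\|r^k\|\le M\|G(x^k-p)\|$. In particular, $\|r^k\|^4/s_k\le M\|r^k\|^2$. From (9),

$$\|y^k-p\|^2\le s_k-2\tau\langle r^k,G(x^k-p)\rangle+\tau^2\|G\|^2\|r^k\|^2, \tag{12}$$

$$\|z^k-p\|^2=\|y^k-p\|^2-2t_k\langle h^k,y^k-p\rangle+t_k^2\|h^k\|^2. \tag{13}$$

The next lemma is a variant of the usual argument for viscosity methods; compare [11, 17].

**Lemma 3.2.** *Let $p=x^*$. Suppose that there are $\delta,M>0$ such that, for all $k$,*

$$s_{k+1}\le s_k-\delta E_k-2t_k\langle h^k,y^k-p\rangle+Mt_k^2\|h^k\|^2. \tag{14}$$

*Then $x^k\to x^*$ strongly.*

*Proof.* Put $h^*=Fp-\gamma f(p)$. We have $\|y^k-x^k\|\le M\|r^k\|$ and $\|h^k\|^2\le M(1+s_k)$. Strong monotonicity and Young's inequality give

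$$\langle h^k-h^*,y^k-p\rangle\ge\rho s_k-M\|r^k\|\sqrt{s_k}\ge\tfrac34\rho s_k-ME_k.$$

As $t_k\to0$, it follows that, for large $k$,

$$s_{k+1}\le(1-\rho t_k)s_k-\tfrac\delta2E_k+t_k\xi_k,\qquad\xi_k=2\langle h^*,p-y^k\rangle+Mt_k. \tag{15}$$

Since $\xi_k\le\frac\rho2s_k+M$, we get $s_{k+1}\le\max\{s_k,2M/\rho\}$ for large $k$. So $\{s_k\}$ and $\{\xi_k\}$ are bounded.

Fix $\varepsilon>0$, and suppose that $\frac\delta2E_k<t_k(\xi_k-\varepsilon)$ along a subsequence. Along it, $\xi_k>\varepsilon$ and $E_k\to0$. Hence $(I-T_2)Gx^k$, $(I-T_1)z^k$, $x^k-y^k$ and $y^k-z^k$ tend to $0$. By Lemma 2.1, all weak cluster points of this subsequence of $\{y^k\}$ lie in $\Gamma$. Then (10) gives $\limsup\xi_k\le0$ along the subsequence, a contradiction.

Thus (15) yields $s_{k+1}\le(1-\rho t_k)s_k+\varepsilon t_k$ for all large $k$. Since $\sum t_k=\infty$, we conclude that $\limsup s_k\le\varepsilon/\rho$. □

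We now prove the main theorem.

**Theorem 3.1.** *Let $A_1,A_2$ be monotone and Lipschitz.*

(i) *If (4) holds, then $\mathcal P$ has nonempty interior.*

(ii) *If $G$ is bounded below and (4) fails, then the set $\{(1/\mu_1,1/\mu_2):(\mu_1,\mu_2,\tau)\in\mathcal P\}$ is contained in a straight line.*

(iii) *If $A_1$ is inverse strongly monotone and (4) fails, then $\mathcal P=\emptyset$.*

*In particular, if $G$ is bounded below or $A_1$ is inverse strongly monotone, then $\mathcal P$ has nonempty interior if and only if (4) holds.*

*Proof.* (i) The algorithm evaluates $A_1$ and $A_2G$ at different points. So we first show that there is $M_0$ such that, for all $x,z,p\in H_1$,

$$\|a_1(z,p)\|^2+\|a_2(x,p)\|^2\le M_0\big(\psi_1(z,p)+\psi_2(x,p)+\|x-z\|^2\big). \tag{16}$$

Put $m=(x+p)/2$. Apply Lemma 2.2 to $A_1$ on $[p,z]$ and to $A_2$ on $[Gp,Gx]$. Part (ii) gives

$$\psi_1(m,p)\le2\psi_1(z,p)+L_1\|x-z\|^2,\qquad\psi_2(m,p)\le2\psi_2(x,p),$$

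and part (i) gives

$$\begin{aligned}\|a_1(z,p)\|&\le2\|a_1(m,p)\|+L_1\|x-z\|+2\sqrt{L_1\psi_1(z,p)},\\ \|a_2(x,p)\|&\le2\|a_2(m,p)\|+2\sqrt{L_2\psi_2(x,p)}.\end{aligned}$$

Now (4), applied to the pair $(m,p)$, proves (16).

Let $p\in\Gamma$ and $\tau\|G\|^2<\frac12$. We drop the index $k$ from $x,y,z,r,h,t$. By (5),

$$2\langle r,G(x-p)\rangle\ge2\|r\|^2+2\mu_2\psi_2(x,p)-2\mu_2\langle a_2(x,p),r\rangle\ge\|r\|^2+2\mu_2\psi_2(x,p)-\mu_2^2\|a_2(x,p)\|^2.$$

Combine this with (12), (13) and inequality (6) for $T_1$. Young's inequality gives

$$\begin{aligned}s_{k+1}\le{}&s_k-\tfrac\tau2\|r\|^2-\tfrac12\|z-x^{k+1}\|^2-2t\langle h,y-p\rangle+t^2\|h\|^2\\&-2\mu_1\psi_1(z,p)-2\tau\mu_2\psi_2(x,p)+2\mu_1^2\|a_1(z,p)\|^2+\tau\mu_2^2\|a_2(x,p)\|^2.\end{aligned} \tag{17}$$

This inequality does not use (4). Consider the triples with

$$\tau\|G\|^2<\tfrac12,\qquad M_0(2\mu_1^2+\tau\mu_2^2)<\min\{2\mu_1,\,2\tau\mu_2,\,\tfrac14\}. \tag{18}$$

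They form an open set. It is nonempty, as one sees by fixing $\tau$ and taking $\mu_1=\mu_2$ small. By (16), for these triples the second line of (17) is at most

$$\tfrac14\|x-z\|^2\le\tfrac\tau4\|r\|^2+\tfrac12t^2\|h\|^2.$$

Hence (14) holds, and Lemma 3.2 shows that these triples are admissible.

(ii) Fix an admissible triple and two points $p\ne q$ in $H_1$. Abbreviate $a_i=a_i(q,p)$ and $\psi_i=\psi_i(q,p)$. Put

$$x=\tfrac12(p+q),\qquad d=G(x-p),\qquad c=\mu_2a_2(x,p),\qquad g=\tfrac12\mu_1Ga_1.$$

Lemma 2.2 for $A_2$ gives

$$0\le\langle c,d\rangle\le2\mu_2\psi_2,\qquad\|c-\tfrac12\mu_2a_2\|^2\le\mu_2^2L_2\psi_2. \tag{19}$$

Estimate the first term of (11) by Lemma 2.2(iii) with $w=-\tau G^*r$, and divide by $\tau$. We obtain

$$\langle r,d+g\rangle+2\mu_1L_1\tau\|G\|^2\|r\|^2+\frac{\mu_1}\tau\psi_1\ge0\quad\text{for all }r\in\mathbb B(c,d). \tag{20}$$

So far $G$ is arbitrary. Now let $G$ be bounded below with constant $\ell_0$. Then $d\ne0$, and Lemma 2.3 applies with any

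$$\Lambda\ge1+\mu_2L_2+\mu_1L_1\big(\|G\|/\ell_0+2\tau\|G\|^2\big).$$

Define

$$\vartheta=\frac{\langle Ga_1,G(q-p)\rangle}{\|G(q-p)\|^2},\qquad b=G\big(a_1-\vartheta(q-p)\big).$$

These quantities do not depend on the step sizes. In Lemma 2.3 we have $\omega=\mu_1\vartheta$, $|\omega|\le\Lambda$ and $g-\omega d=\frac12\mu_1b$. Together with (19), the lemma gives

$$\|\mu_1b-(1+\mu_1\vartheta)\mu_2a_2\|^2\le M'_\Lambda\Big(\frac{\mu_1}\tau\psi_1+\mu_2\psi_2\Big), \tag{21}$$

where $M'_\Lambda$ depends only on $\Lambda$.

The component of $a_1$ orthogonal to $q-p$ has norm at most $\|b\|/\ell_0$. The parallel component has squared norm $\psi_1^2/\|q-p\|^2\le L_1\psi_1$. Therefore

$$\|a_1\|^2\le\ell_0^{-2}\|b\|^2+L_1\psi_1. \tag{22}$$

Suppose that three admissible triples give noncollinear points $(1/\mu_1,1/\mu_2)$. Divide (21) by $\mu_1^2\mu_2^2$. At each of the three points, the affine map

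$$\Phi(u_1,u_2)=u_2b-u_1a_2-\vartheta a_2$$

satisfies $\|\Phi\|^2\le M(\psi_1+\psi_2)$, with $M$ independent of $p,q$. The vectors $b$ and $a_2$ are linear combinations of these three values of $\Phi$, with coefficients depending only on the three points. Hence

$$\|b\|^2+\|a_2\|^2\le M(\psi_1+\psi_2).$$

By (22), condition (4) holds. This proves (ii).

(iii) Let $A_1$ be inverse strongly monotone, and suppose that some triple is admissible. In (20) we have

$$\langle r,g\rangle\le\|r\|^2+\|g\|^2\le\|r\|^2+M\psi_1.$$

If $d\ne0$, we may therefore apply Lemma 2.3 with $0$ in place of $g$, and we get $\|c\|^2\le M(\psi_1+\psi_2)$. If $d=0$, then $c=0$. In both cases (19) gives $\|a_2\|^2\le M(\psi_1+\psi_2)$. Since also $\|a_1\|^2\le M\psi_1$, condition (4) holds. □

The theorem of [17] allows each step size to be arbitrarily small, independently of the others. This feature forces the two operators to be inverse strongly monotone separately.

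**Theorem 3.2.** *Let $A_1,A_2$ be monotone and Lipschitz.*

(i) *If $A_1$ is inverse strongly monotone and $A_2$ is inverse strongly monotone on $R(G)$, then $(0,\varepsilon)^3\subset\mathcal P$ for some $\varepsilon>0$.*

(ii) *If $(0,\varepsilon)^3\subset\mathcal P$ for some $\varepsilon>0$, then $A_2$ is inverse strongly monotone on $R(G)$. If, in addition, $G$ is bounded below, then $A_1$ is inverse strongly monotone.*

*Proof.* (i) For small $\mu_1,\mu_2$, the second line of (17) is nonpositive. Apply Lemma 3.2.

(ii) Fix $\mu_2,\tau<\varepsilon$. Let $x,p$ satisfy $d=G(x-p)\ne0$, and put $c=\mu_2a_2(x,p)$. Letting $\mu_1\to0$ in (11) gives $\langle r,d\rangle\ge0$ on $\mathbb B(c,d)$. Lemma 2.3, with $g=0$, zero error term and $\Lambda=1+\mu_2L_2$, yields $\|c\|^2\le M_\Lambda\langle c,d\rangle$. This is the assertion on $A_2$.

If $G$ is bounded below, fix $\mu_1,\tau<\varepsilon$ and let $\mu_2\to0$ in (21), keeping $\Lambda$ fixed. We get $\mu_1\tau\|b\|^2\le M'_\Lambda\psi_1$. By (22), $A_1$ is inverse strongly monotone. □

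**Example 3.1.** On $\mathbb R^2$ let $G=I$, $A_1(u,v)=(u+v,-u)$ and $A_2(u,v)=(v,v-u)$. Then $\psi_1(x,y)+\psi_2(x,y)=\|x-y\|^2$, so (4) holds and $\mathcal P$ has interior points. Neither operator is inverse strongly monotone. The proof of Theorem 3.2(ii) uses only sequences of admissible triples with $\mu_1\to0$ or $\mu_2\to0$. Hence every admissible triple becomes inadmissible when $\mu_1$ alone, or $\mu_2$ alone, is made sufficiently small.

Next we show that the hypothesis on $G$ cannot be weakened, and that the line in Theorem 3.1(ii) does occur.

**Theorem 3.3.** *Let $\dim H_1\ge2$.*

(i) *Let $G$ be any operator that is not bounded below, and let $A_2=0$. There is a monotone Lipschitz $A_1$, not inverse strongly monotone, such that $(0,\varepsilon)^3\subset\mathcal P$ for some $\varepsilon>0$.*

(ii) *Let $H_2=H_1$ and $G=I$. There are a monotone Lipschitz operator $A_1=A_2$ and $\mu_0>0$ such that*

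$$\{(\mu,\mu,\tau):0<\mu\le\mu_0,\ 0<\tau\le1\}\subset\mathcal P\subset\{(\mu_1,\mu_2,\tau):\mu_1=\mu_2\}.$$

*Proof.* Put $G_0=G$ in (i) and $G_0=0$ in (ii). We first find a linear operator $K$ on $H_1$ with $\|K\|=1$, and unit vectors $v_n$, such that

$$\|Kv_n\|=1,\qquad K^*v_n=0,\qquad G_0Kv_n\to0.$$

If $G_0u=0$ for a unit vector $u$, take a unit vector $v\perp u$, and put $v_n=v$ and $K=\langle\cdot,v\rangle u$. Otherwise $G_0$ is injective with nonclosed range, so it is not bounded below on any closed subspace of finite codimension. Hence there is an orthonormal sequence $\{u_n\}$ with $G_0u_n\to0$. Put $v_n=u_{2n+1}$ and $K=\sum_n\langle\cdot,u_{2n+1}\rangle u_{2n}$.

Let $\beta(w)=w-w/\sqrt{1+\|w\|^2}$. Its derivative is self-adjoint, vanishes at $0$, and lies between $(1-(1+\|w\|^2)^{-1/2})I$ and $I$. Integration along segments shows that $\beta$ is $1$-inverse strongly monotone. It also shows that for each $\varepsilon>0$ there is $c_\varepsilon>0$ with

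$$\psi_\beta(w,p)\ge c_\varepsilon\|w-p\|^2\quad\text{whenever }\|w-p\|\ge\varepsilon, \tag{23}$$

because at least half of such a segment lies outside the ball of radius $\varepsilon/4$ about $0$. Define

$$A=K-K^*+KK^*+K^*G_0^*G_0K+\beta,\qquad Z=K+K^*.$$

We take $A_1=A$ in (i), and $A_1=A_2=A$ in (ii). The operator $A$ is Lipschitz, and

$$\psi_A(w,p)=\|K^*(w-p)\|^2+\|G_0K(w-p)\|^2+\psi_\beta(w,p).$$

So $A$ is strictly monotone, and there is $M_1\ge1$ with

$$\|Aw-Ap-Z(w-p)\|^2\le M_1\psi_A(w,p),\qquad\|G_0Z(w-p)\|^2\le M_1\psi_A(w,p). \tag{24}$$

If $A$ were inverse strongly monotone, its derivative $A'(0)=A-\beta$ would be so too. This is impossible, because $\langle A'(0)v_n,v_n\rangle\to0$ and $\|A'(0)v_n\|\to1$.

Let $\mu_1=\mu\le\mu_0:=1/(4M_1)$. We use the equivalent norm given by $|w|^2=\|w\|^2+\mu\langle Zw,w\rangle$. Norms with such a cross term are familiar from primal–dual methods; see, for example, [8]. Let $T=(I+\mu B)^{-1}(I-\mu A)$ with $B$ maximal monotone, and let $p\in Fix(T)$. From (6), (24) and $\mu\|Z\|\le\frac12$, we obtain

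$$\begin{aligned}|Tw-p|^2&\le|w-p|^2-\tfrac12\|w-Tw\|^2-2\mu\psi_A(w,p)+2\mu\langle Aw-Ap-Z(w-p),w-Tw\rangle\\&\le|w-p|^2-\mu\psi_A(w,p).\end{aligned} \tag{25}$$

Let $\Gamma\ne\emptyset$. By strict monotonicity, $\Gamma=\{p\}$. We claim that

$$|y^k-p|^2\le|x^k-p|^2+\tfrac\mu2\psi_A(y^k,p). \tag{26}$$

In (ii), take $\mu_2=\mu$ and $\tau\le1$. Then $y^k=(1-\tau)x^k+\tau T_2x^k$, and (26) follows from (25) for $T_2$.

In (i), take any $\mu_2$ and any $\tau\le1$ with $\tau\|G\|^2\le1$. By (5) and (12), $\|y^k-p\|^2\le\|x^k-p\|^2-\tau\|r^k\|^2$. Since $x^k=y^k+\tau G^*r^k$, this gives

$$|y^k-p|^2\le|x^k-p|^2-\tfrac\tau2\|r^k\|^2+2\mu\tau\|GZ(y^k-p)\|\|r^k\|\le|x^k-p|^2+2\mu^2M_1\psi_A(y^k,p).$$

Again (26) follows.

By (25) and (26),

$$|T_1y^k-p|\le|y^k-p|,\qquad|T_1y^k-p|^2+\tfrac\mu2\psi_A(y^k,p)\le|x^k-p|^2.$$

In view of (23), for each $\varepsilon>0$ there is therefore $\theta<1$ with $|T_1y^k-p|\le\max\{\varepsilon,\theta|x^k-p|\}$ for all $k$. As $T_1$ is Lipschitz,

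$$|x^{k+1}-p|\le\max\{\varepsilon,\theta|x^k-p|\}+Mt_k(1+|x^k-p|).$$

Since $t_k\to0$, the sequence is bounded and $\limsup|x^k-p|\le\varepsilon$. Thus $x^k\to p$. This proves (i) and the first inclusion in (ii).

In (ii), condition (4) fails. The line given by Theorem 3.1(ii) contains $(1/\mu,1/\mu)$ for all $\mu\le\mu_0$, so it is the diagonal. □

Finally, we examine condition (3). The interior of the region below is accounted for by the known fact that $I-T_2$ is $(1-\mu_2/(4\alpha_2))$-inverse strongly monotone for $\mu_2<4\alpha_2$; see [2, 18], and [9] for the sharpness of the underlying composition constant. The new point is the behavior on the boundary, where that fact makes the first half of the iteration only nonexpansive.

**Theorem 3.4.** *Let $\alpha_1,\alpha_2,\ell>0$. A triple is admissible for every problem in which $A_i$ is $\alpha_i$-inverse strongly monotone and $\|G\|=\ell$ if and only if*

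$$\mu_1<2\alpha_1,\qquad\tau\ell^2+\frac{\mu_2}{2\alpha_2}\le2,\qquad(\tau\ell^2,\mu_2)\ne(1,2\alpha_2). \tag{27}$$

*Proof.* Put $\kappa=\tau\ell^2/2$ and $\sigma=\mu_2/(4\alpha_2)$. The last two conditions read $\kappa+\sigma\le1$ and $(\kappa,\sigma)\ne(\frac12,\frac12)$.

Assume (27) and let $p\in\Gamma$. From (6),

$$s_{k+1}\le\|z^k-p\|^2-\Big(1-\frac{\mu_1}{2\alpha_1}\Big)\|z^k-x^{k+1}\|^2.$$

Write $r=r^k$, $d=G(x^k-p)$ and $c=\mu_2a_2(x^k,p)$. If $d=0$, then $r=0$. By (12) and (13), inequality (14) will follow once we prove, for $d\ne0$ and a fixed $\delta>0$, that

$$\langle r,d\rangle-\kappa\|r\|^2\ge\delta\|r\|^4/\|d\|^2. \tag{28}$$

With $e=r-c/(2\sigma)$ and $W_1=\langle r-c,d-r\rangle$, we have

$$W:=\langle r,d\rangle-(1-\sigma)\|r\|^2=W_1+\Big(\langle c,d\rangle-\frac{\|c\|^2}{4\sigma}\Big)+\sigma\|e\|^2.$$

The three terms on the right are nonnegative. Since $\|r\|\le M\|d\|$, this gives (28) when $\kappa+\sigma<1$.

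Now let $\kappa+\sigma=1$ and $\sigma\ne\frac12$. Substituting $c=2\sigma(r-e)$ in the middle term gives

$$\sigma(1-2\sigma)\|r\|^2=(1-2\sigma)W-W_1+2\sigma\langle e,d-r\rangle.$$

Here $0\le W_1\le W\le M\|d\|^2$ and $\sigma\|e\|^2\le W$. Hence $\|r\|^2\le M\|d\|\sqrt W$, which is (28). Lemma 3.2 proves admissibility.

For the converse, take $H_1=H_2=\mathbb C$, viewed as a real space, with $G=\ell I$, $B_1=0$, $F=I$ and $\gamma=1$.

*Case 1: $\kappa+\sigma>1$.* Let $A_1=0$. Let $\mu_2A_2$ and $\mu_2B_2$ be multiplication by

$$c=\frac{4\sigma i\varepsilon}{1+i\varepsilon}\qquad\text{and}\qquad b=(2-4\sigma)i\varepsilon,$$

respectively. Then $B_2$ is maximal monotone, and $A_2$ is $\alpha_2$-inverse strongly monotone because $\operatorname{Re}c=|c|^2/(4\sigma)$. The operator $I-T_2$ is multiplication by $\lambda=(b+c)/(1+b)$, and

$$\frac1\lambda=\frac{(1+b)(1+i\varepsilon)}{i\varepsilon(2+b)}=\frac1{2i\varepsilon}+1-\sigma+O(\varepsilon).$$

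For small $\varepsilon>0$ we have $\operatorname{Re}(1/\lambda)<\kappa$, that is, $|1-2\kappa\lambda|>1$. With $f=0$, $t_k=1/(k+2)$ and $x^0=1$, the sequence $x^{k+1}=(1-t_k)(1-2\kappa\lambda)x^k$ is unbounded, although $0\in\Gamma$.

*Case 2: $\mu_1\ge2\alpha_1$ or $\kappa=\sigma=\frac12$.* We use alternating weights, in the spirit of Suzuki [15]. Let $B_2=0$ and $f\equiv1$, and put $t_k=0$ for even $k$ and $t_k=1/k$ for odd $k$. If $\mu_1\ge2\alpha_1$, take $A_1=(2/\mu_1)I$, $A_2=0$ and $x^0=-1$. If $\kappa=\sigma=\frac12$, take $A_1=0$, $A_2=I/\alpha_2$ and $x^0=1$. In both situations $\Gamma=\{0\}$ and $x^k=(-1)^kx^0$. □

**Algorithm 3.2** (cf. [14])**.** *Given $\mu_1,\mu_2,\tau>0$ and $x^0\in H_1$, generate $\{x^k\}$ by (2), that is, by (9) with $t_k\equiv0$.*

**Corollary 3.1.** *Call a triple admissible if Algorithm 3.2 converges weakly to a point of $\Gamma$ for all maximal monotone $B_1,B_2$ with $\Gamma\ne\emptyset$ and all $x^0$. With this definition, Theorems 3.1–3.4 remain true.*

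*Proof.* The proofs of Lemma 3.1 and Theorem 3.3, and the examples in Theorem 3.4, apply with $t_k\equiv0$. In the remaining sufficiency proofs, (14) was established for every $p\in\Gamma$. It now reads $s_{k+1}\le s_k-\delta E_k$. Thus $\{x^k\}$ is Fejér monotone with respect to $\Gamma$, and $E_k\to0$. By Lemma 2.1 its weak cluster points lie in $\Gamma$, so it converges weakly to a point of $\Gamma$ [3, Theorem 5.5]. □
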